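# ON THE OPTIMAL USE OF KRYLOV INFORMATION FOR SPARSE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski proved that, on an orthogonally invariant class of matrices, no algorithm using the Krylov information $b, Ab,\dots,A^kb$ saves more than one matrix-vector multiplication over the minimal residual algorithm. We study what becomes of this result for sparse classes.

For the class of nonsingular matrices with at most $d$ nonzeros per row, in unknown positions, $k=d+1$ determines the exact solution of $Ax=b$ for every $A$ and almost every $b$. If the positions are known, $k=d$ suffices. Neither number can be lowered in general. The quantifiers cannot be exchanged: for every $b$, the Chebyshev bound is asymptotically sharp on positive definite matrices with six nonzeros per row, as the tolerance $\varepsilon$ tends to zero and the order $n$ is large enough.

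We then consider symmetric matrices with spectrum in $[1,M]$ which lie within distance $\eta$ of a known pattern with $d\ge2$ entries per row. For random $b$ and sufficiently small $\eta$, the number of multiplications needed is at most
$$d+\sqrt M\,\eta^{1/(2d-2)},$$
up to a factor $O(d^{3/2})(n/\varepsilon)^{O(1/d)}$. We prove a lower bound matching this within such a factor for block diagonal patterns, $n\ge d+\sqrt M$, and $\varepsilon$ below an inverse polynomial in $n$.

## 1. INTRODUCTION

We ask how many of the vectors $b, Ab, A^2b,\dots$ must be known to solve a large sparse system $Ax=b$. The algorithm may process these vectors in any way. Only multiplications by $A$ are counted.

Traub and Woźniakowski [19] answered this question, to within one multiplication, for every class of matrices which is invariant under orthogonal similarity. For such a class the minimal residual algorithm, briefly the mr algorithm, is within one multiplication of the best on every individual matrix. For symmetric matrices with spectrum in $[1,M]$ and large order, about $\frac12\sqrt M\ln(2/\varepsilon)$ multiplications are needed to make the residual smaller than $\varepsilon$.

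Lower bounds of this kind were extended to arbitrary adaptive multiplications by Chou [5] and Nemirovsky [13], and to randomized algorithms by Dereziński, Epperly and Meyer [7] and Shamir [17]. All these proofs rotate the matrix. In [17] the vector $b$ is Gaussian and independent of $A$, so a random right-hand side is no remedy there.

Krylov information is used mainly for sparse matrices, and rotations destroy sparsity. Example 3.5 of [19] shows that this can matter: one multiplication by the vector of ones reveals a symmetric tridiagonal matrix with unit diagonal. We show that this example is typical. For every sparse matrix and almost every $b$, the number of multiplications needed is bounded independently of the order, the condition number and the accuracy.

Our problem differs from the usual one of recovering a sparse matrix from its products. There one is free to design the vectors which are multiplied. With $d$ nonzeros per row in known positions, $d$ designed vectors suffice; see Curtis, Powell and Reid [6] for the problem and Newsam and Ramsdell [14] for this bound. Powell and Toint [15] exploit symmetry. For unknown positions $d+1$ independent Gaussian vectors suffice [3]. Approximate versions are studied in [2] and [12].

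Krylov vectors can be neither designed nor taken independent. They are produced by the unknown matrix from one vector, and their restrictions to the support of a row may be linearly dependent for all $b$. Fitting a sparse matrix to the past steps of an iteration is a known technique [8], and identification of a matrix from a whole trajectory is treated in [18]. We know of no earlier bound which holds for every sparse matrix and depends only on $d$. We need no rank hypothesis, and the solution is determined even when the matrix is not.

The paper is organized as follows. Section 2 recalls the indices of [19]. Section 3 gives the bounds $d$ and $d+1$, with examples showing that they are sharp. Section 4 shows that every $b$ is exceptional for some band matrix, and that nearly the full Chebyshev bound then applies.

Section 5 contains the quantitative results. We allow the matrix to differ from a sparse one by $\eta$, and obtain upper and lower bounds which pass from $d$ to $\sqrt M$ as $\eta$ grows. For block diagonal patterns they have the same exponents in $M$ and $\eta$. The main tool is a small-ball estimate for Krylov determinants whose exponent does not deteriorate with their order. Section 6 lists some questions we have not settled.

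Our upper bounds concern information. They do not reduce the arithmetic needed when the entries of $A$ are already available. All matrices are real.

## 2. BASIC CONCEPTS

Let $F$ be a class of nonsingular $n\times n$ matrices, let $\|b\|=1$, and let $0<\varepsilon<1$. Norms are Euclidean for vectors and spectral for matrices. We write $\alpha=A^{-1}b$. A vector $x$ is an *$\varepsilon$-approximation* for $A$ if $\|Ax-b\|<\varepsilon$.

After $k$ multiplications we know
$$N_k(A,b)=[b,Ab,\dots,A^kb].$$
Let $V_k$ be the set of $\tilde A\in F$ with $N_k(\tilde A,b)=N_k(A,b)$. By induction on $j$, a matrix $\tilde A\in F$ belongs to $V_k$ iff
$$(\tilde A-A)A^jb=0,\qquad 0\le j<k. \tag{2.1}$$

The *optimal matrix index* $k(A,b)$ is the least $k$ for which one vector is an $\varepsilon$-approximation for every matrix in $V_k$. The *optimal class index* is $k(F,b)=\max_{A\in F}k(A,b)$. These are the indices of [19], with the dependence on $b$ displayed. A single algorithm attains $k(A,b)$ for all $A$ and $b$: it returns such a common vector whenever one exists.

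The *exact index* $k_0(A,b)$ is the least $k$ such that $\tilde A\alpha=b$ for all $\tilde A\in V_k$. Thus $k(A,b)\le k_0(A,b)$ for every $\varepsilon$. The phrases "almost every $b$" and "random $b$" refer to the uniform measure on the unit sphere.

A *pattern* $P$ is a set of matrix positions. It has *width* $d$ if it contains at most $d$ positions in each row, where $1\le d\le n$. Let $L(P)$ be the space of matrices vanishing outside $P$. Let $L_d$ be the union of the spaces $L(P)$ over all patterns of width $d$.

For $M>1$ let $G$ be the class of symmetric matrices with spectrum in $[1,M]$. Put
$$\theta=\ln\frac{\sqrt M+1}{\sqrt M-1},\qquad q(\varepsilon)=\Big\lfloor \frac{\operatorname{arccosh}(1/\varepsilon)}{\theta}\Big\rfloor,\qquad R_s(t)=\frac{T_s\big(\frac{M+1-2t}{M-1}\big)}{\cosh s\theta}, \tag{2.2}$$
where $T_s$ is the Chebyshev polynomial. Then $\theta\ge2/\sqrt M$, $R_s(0)=1$, and $|R_s|\le1/\cosh s\theta$ on $[1,M]$. The Chebyshev algorithm obtains the residual $R_{k+1}(A)b$ from $N_k(A,b)$. Hence
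$$k(F,b)\le q(\varepsilon)\qquad\text{for every }F\subset G. \tag{2.3}$$

**Remark 2.1**

Several examples use the following vector. Suppose that $A=\operatorname{diag}(\mu_1,\dots,\mu_s)\oplus A'$ with distinct $\mu_l$, and that $b_1,\dots,b_s$ are nonzero. Define
$$w_l=\Big(b_l\prod_{j\le s,\ j\ne l}(\mu_l-\mu_j)\Big)^{-1}\quad (l\le s),\qquad w_l=0\quad(l>s). \tag{2.4}$$
Then $(w,f(A)b)$ is the divided difference $f[\mu_1,\dots,\mu_s]$. In particular,
$$(w,A^jb)=0\quad(0\le j\le s-2),\qquad |(w,\alpha)|=|\mu_1\cdots\mu_s|^{-1}. \tag{2.5}$$
∎

## 3. ALMOST EVERY RIGHT-HAND SIDE

We begin with a lemma on the Krylov sequence as seen through $m$ linear functionals. Its proof is the classical Wronskian argument, also familiar from the observability rank condition [10].

**Lemma 3.1**

Let $A$ be $n\times n$ and let $C$ be $m\times n$. Let $r\le m$ be the largest integer such that
$$Cb,\ CAb,\ \dots,\ CA^{r-1}b \tag{3.1}$$
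are linearly independent for some $b$. Then they are independent for almost every $b$. Whenever they are independent, their span contains $CA^jb$ for all $j\ge0$.

**Proof**

If $r=0$ then $C=0$. Let $r\ge1$. Some $r\times r$ minor of (3.1) is a nonzero homogeneous polynomial in $b$. This gives the first claim.

Fix $b$ for which (3.1) are independent, and put $y(t)=Ce^{tA}b$. Then $y^{(j)}(t)=CA^j(e^{tA}b)$. For small $|t|$ the vectors $y(t),\dots,y^{(r-1)}(t)$ are independent. By the maximality of $r$, applied to the vector $e^{tA}b$,
$$y^{(r)}(t)=\sum_{j<r}a_j(t)\,y^{(j)}(t).$$
The coefficients $a_j$ are continuous by Cramer's rule.

Let $u$ be orthogonal to the vectors (3.1). The function $(u,y(t))$ solves a homogeneous linear differential equation of order $r$ with zero initial values, so it vanishes near $t=0$. Its derivatives at zero are the numbers $(u,CA^jb)$, and hence all of these are zero. ∎

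**Theorem 3.1**

In each of the following cases, the bound holds for every $A\in F$ and almost every $b$.

(i) If $P$ has width $d$ and $F\subset L(P)$, then $k_0(A,b)\le d$.

(ii) If $F\subset L_d$, then $k_0(A,b)\le d+1$.

(iii) If every matrix in $F$ has the form $X^{-1}Y$, where each row of $[X\ \ Y]$ has at most $m$ nonzeros, then $k_0(A,b)\le m$.

In each case the same information determines $A^jb$ for all $j\ge 0$.

**Proof**

We prove (iii) first. Fix $A$. Consider the finitely many matrices $C$ formed by choosing at most $m$ rows from the rows of $I$ and $A$. Almost every $b$ satisfies the conclusion of Lemma 3.1 for all of them. Fix such a $b$.

Let $\tilde A=X^{-1}Y\in V_m$. Each row of
$$X(\tilde A-A)=Y-XA$$
has the form $u^TC$ for one of our matrices $C$. By (2.1), $u^TCA^jb=0$ for $j<m$. By Lemma 3.1 this holds for all $j$.

Thus $\tilde A$ and $A$ agree on the cyclic subspace $\operatorname{span}\{A^jb:j\ge0\}$. This subspace contains $\alpha$, because $A^{-1}$ is a polynomial in $A$. Hence $\tilde A\alpha=b$ and $\tilde A^jb=A^jb$ for all $j$.

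Part (ii) is the case $X=I$. For (i), the $i$th row of $\tilde A-A$ is a combination of the at most $d$ rows of $I$ selected by the $i$th row of $P$. The same argument applies with $m=d$. ∎

Part (iii) covers sparse systems preconditioned by a sparse splitting, such as the Gauss-Seidel splitting. The preconditioned matrix is usually dense.

**Remark 3.1**

For a known pattern the proof gives a simple procedure. Solve the equations $SA^jb=A^{j+1}b$, $j<d$, for $S\in L(P)$, one row at a time. This takes $O(nd^3)$ operations. Every solution $S$ agrees with $A$ on the cyclic subspace, so any Krylov algorithm can be continued with $S$ in place of $A$. For an unknown pattern one uses $j\le d$ and tries the $\binom nd$ supports of each row. ∎

**Example 3.1 THE NUMBERS $d$ AND $d+1$ ARE SHARP**

Let $A=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with distinct positive entries, and let $b$ have no zero component. The mr algorithm needs $n$ multiplications to find $\alpha$.

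Let $P_0$ consist of the diagonal and the leading $d\times d$ block, and let $F$ be the class of nonsingular matrices in $L(P_0)$. Take $w$ from (2.4) with $s=d$. By (2.5), the matrix $A+ww^T$ lies in $V_{d-1}$ and has a different solution. Hence $k_0(A,b)=d$ for almost every $b$.

Now let $n>d$ and let $F$ be the class of nonsingular matrices in $L_d$. Take $w$ from (2.4) with $s=d+1$. Put $u_l=\mu_l/w_l$ for $l\le d+1$, and $u_l=0$ otherwise. The leading block of $\tilde A=A-uw^T$ has order $d+1$ and zero diagonal, so $\tilde A\in L_d$. Moreover,
$$\det\tilde A=(1-w^TA^{-1}u)\det A=-d\det A\ne0 .$$
By (2.5), $\tilde A\in V_d$ and $\tilde A\alpha\ne b$. Hence $k_0(A,b)=d+1$ for almost every $b$. Here ignorance of the pattern costs exactly one multiplication. ∎

**Example 3.2 OTHER VECTORS DO NOT HELP**

For the nonsingular matrices with pattern $P_0$, consider any measurable rule which multiplies $A$ by $d-1$ adaptively chosen vectors. Let $A=A_1\oplus I$, where $A_1$ is a $d\times d$ standard Gaussian matrix independent of $b$. Let $Z\subset\mathbb R^d$ be spanned by the leading parts of the chosen vectors.

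Orthonormalize these parts as they arrive. Their images under $A_1$ are then independent Gaussian vectors, independent of $b$. So, with probability one, $A_1Z$ does not contain the leading part of $b$.

There is then a vector $w$, supported on the first $d$ coordinates and orthogonal to $Z$, with $(w,\alpha)\ne0$. For small $\gamma\neq0$ the matrix $A+\gamma ww^T$ is nonsingular, gives the same answers, and has a different solution. By Fubini's theorem there is an $A$ for which the answers fail to determine $\alpha$ for almost every $b$.

Thus, for this class and almost every $b$, Krylov information is optimal for exact solution, although the mr algorithm is not. ∎

Symmetry allows some rows to be long. Call a symmetric pattern *$p$-degenerate* if the vertices of its graph can be ordered so that each has at most $p$ later neighbors. We combine Lemma 3.1 with the substitution idea of [15].

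**Theorem 3.2**

Let $F$ consist of symmetric matrices with a given $p$-degenerate pattern. If $A\in F$ has simple eigenvalues, then $V_{p+1}=\{A\}$ for almost every $b$.

**Proof**

For almost every $b$ the cyclic subspace is $\mathbb R^n$. By Lemma 3.1, for almost every $b$, a vector with at most $p+1$ nonzeros which is orthogonal to $b,\dots,A^pb$ must therefore be zero.

Let $\tilde A\in V_{p+1}$ and $E=\tilde A-A$. Take the rows in the given order. If the rows before the $i$th vanish, so do the corresponding columns. The $i$th row then has at most $p+1$ nonzeros, and it vanishes by (2.1). ∎

So, for simple eigenvalues, two multiplications suffice for a tree, three for the five-point stencil, four for the three-dimensional seven-point stencil, and six for any planar mesh.

**Example 3.3 MULTIPLE EIGENVALUES**

The assumption on the eigenvalues cannot be dropped, even if we ask only for $\alpha$. Take $s$ coordinates on which $A=\operatorname{diag}(\mu_1,\dots,\mu_s)$, with distinct positive $\mu_i$. For each pair $i<j$ add two coordinates $v,v'$. On them let $A$ have eigenvalues $\mu_i,\mu_j$ and eigenvectors $(1,1)$, $(1,-1)$. In the graph join $v$ to $v'$, $i$ and $j$. Then $n=s^2$ and the pattern, with the diagonal included, is 2-degenerate. Let $F$ be the class of positive definite matrices with this pattern.

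For almost every $b$, each vector $x$ of the cyclic subspace satisfies
$$x_v=c_{ij}x_i+c'_{ij}x_j,\qquad c_{ij}=\frac{b_v+b_{v'}}{2b_i}\ne0,\quad c'_{ij}=\frac{b_v-b_{v'}}{2b_j}\ne0 .$$
Put $f_{ij}=e_v-c_{ij}e_i-c'_{ij}e_j$ and take $w$ from (2.4). The matrix
$$E=ww^T-\sum_{i<j}\frac{w_iw_j}{c_{ij}c'_{ij}}\,f_{ij}f_{ij}^T$$
has the required pattern and acts as $ww^T$ on the cyclic subspace. For small $\gamma\ne0$, the matrix $A+\gamma E$ lies in $V_{s-1}$ and has a different solution. Hence $k_0(A,b)\ge\sqrt n$. ∎

## 4. THE OPTIMAL CLASS INDEX

The exceptional set in Theorem 3.1 depends on $A$. We now fix $b$ first. If $b=e_1$, tridiagonal matrices are known to be hard, since the Lanczos process reduces every symmetric problem to this form. We show that slightly wider band matrices are hard for every $b$.

**Theorem 4.1**

Let $F$ consist of the matrices in $G$ which are block tridiagonal with $2\times2$ blocks. Let $q=q(\varepsilon)\ge1$ and $\varepsilon\sqrt{2q}\le1$, and let $n\ge4q$ be even. Then, for every $b$,
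$$q\big(\varepsilon\sqrt{2q}\big)\ \le\ k(F,b)\ \le\ q(\varepsilon). \tag{4.1}$$

**Proof**

The upper bound is (2.3). Let $s=q(\varepsilon\sqrt{2q})\le q$. We may assume $s\ge1$.

We first recall the extremal example for polynomial algorithms; see Greenbaum [9]. Let $t_0,\dots,t_s$ be the extreme points of $R_s$ on $[1,M]$, and let $l_0,\dots,l_s$ be the Lagrange polynomials for these points. Both $l_j(0)$ and $R_s(t_j)$ alternate in sign, so interpolation of $R_s$ at zero gives $\sum_j|l_j(0)|=\cosh s\theta$. Put $\omega_j=|l_j(0)|/\cosh s\theta$. If $\deg r\le s$ and $r(0)=1$, then
$$1\le\sum_j|l_j(0)|\,|r(t_j)|\le\cosh s\theta\,\Big(\sum_j\omega_jr(t_j)^2\Big)^{1/2}.$$
Let $J$ be the Jacobi matrix of the measure with masses $\omega_j$ at $t_j$. It is an unreduced symmetric tridiagonal matrix of order $s+1$, its spectrum lies in $[1,M]$, and
$$\|r(J)e_1\|\ge1/\cosh s\theta\qquad\text{if }\deg r\le s,\ r(0)=1. \tag{4.2}$$

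Split the coordinates into $h=n/2$ consecutive pairs. In the plane of the $i$th pair choose an orthonormal basis $u_i,v_i$ with $(b,v_i)=0$. Then $b=\sum_i\beta_iu_i$.

After reversing the order of the pairs if necessary, the indices $i\le\lceil h/2\rceil$ carry at least half of $\sum\beta_i^2$. Among these indices, some residue class $\mathcal I$ modulo $s$ satisfies
$$\sum_{i\in \mathcal I}\beta_i^2\ge\frac1{2s}\ge\frac1{2q}.$$

For $i\in \mathcal I$ call $u_i,v_i,v_{i+1},\dots,v_{i+s-1}$ a *chain*. The chains exist because $h\ge2s$, and they are disjoint. Let $A$ act as $J$ on each chain and as the identity on the other basis vectors. Consecutive vectors of a chain belong to the same pair or to adjacent pairs, so $A\in F$.

We finish with the reflection argument of [19, Theorem 3.1]. Let $Q$ change the sign of the last vector of each chain and fix the other basis vectors. Then $\tilde A=QAQ\in F$. Since $QA^jb=A^jb$ for $j\le s-1$, we have $\tilde A\in V_{s-1}$.

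For any $x$ put $x'=(x+Qx)/2$. Then
$$\|Ax'-b\|\le\tfrac12\big(\|Ax-b\|+\|\tilde Ax-b\|\big).$$
On each chain the last component of $x'$ is zero, so $x'$ equals $p(J)e_1$ there for some polynomial $p$ of degree less than $s$. By (4.2),
$$\|Ax'-b\|\ge\frac{1}{\sqrt{2q}\,\cosh s\theta}\ge\varepsilon .$$
Thus no $x$ is an $\varepsilon$-approximation for both $A$ and $\tilde A$, and $k(A,b)\ge s$. ∎

For fixed $M$ the ratio of the two sides of (4.1) tends to one as $\varepsilon\to0$. The Chebyshev and mr algorithms are therefore asymptotically optimal for this class, whatever the right-hand side. Yet Theorem 3.1 gives $k(A,b)\le6$ for each matrix of the class and almost every $b$.

## 5. NEARLY SPARSE MATRICES

Theorem 3.1 assumes exact zeros. We now ask how small the other entries must be. For $\eta>0$ define
$$G(P,\eta)=\{A\in G:\ \|A-S\|\le\eta\ \text{ for some }S\in L(P)\}.$$
Define $G(d,\eta)$ in the same way, with $L_d$ in place of $L(P)$. One may regard $\eta$ as a backward error. Note that it is measured against the lower end of the interval $[1,M]$.

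We first make Lemma 3.1 quantitative for symmetric matrices. For a general polynomial of degree $r$ in Gaussian variables, the Carbery-Wright inequality [4] gives a small-ball exponent $1/r$. A union bound over the rows would then cost a factor $n^r$. For our determinants the exponent can be taken to be $1/2$. The proof reduces the number of variables and then integrates a fractional moment one variable at a time, a device used in [1].

**Lemma 5.1**

Let $c_1,\dots,c_n\in\mathbb R^r$, let $v_l=(1,\tau_l,\dots,\tau_l^{r-1})^T$ with real $\tau_l$, and let $g_1,\dots,g_n$ be independent standard Gaussian variables. Put
$$D=\det\sum_l g_l\,c_lv_l^T,\qquad\sigma^2=\mathbb E D^2 .$$
If $\sigma>0$, then for every $\delta>0$,
$$\Pr\big\{|D|\le\delta^2(8r)^{-r}\sigma\big\}\le\delta .$$

**Proof**

The law of the Gaussian matrix $\sum g_lc_lv_l^T$ is determined by the sums
$$\sum_l\tau_l^{\,j}\,c_lc_l^T,\qquad0\le j\le2r-2 .$$
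Together they form a sum of $n$ vectors in a space of dimension $N=(2r-1)r(r+1)/2$. By Carathéodory's theorem for cones, this sum is a nonnegative combination of at most $N$ of its terms. Absorb the square roots of the weights into the $c_l$. The law of $D$ is unchanged, so we may assume $n\le N$.

By the Cauchy-Binet formula,
$$D=\sum_{|I|=r}a_I\prod_{l\in I}g_l,\qquad\sigma^2=\sum_Ia_I^2 .$$
Since $N\le\frac98r^3$, the number of terms is at most $(eN/r)^r\le(2r)^{2r}$. Hence $|a_I|\ge(2r)^{-r}\sigma$ for some $I$.

For a standard Gaussian $g$ we have $\Pr\{|g+a'|\le t\}\le t$ for all real $a'$ and $t>0$. Integrating this tail bound gives
$$\mathbb E|ag+a'|^{-1/2}\le2|a|^{-1/2}.$$
The polynomial $D$ is affine in each variable. Integrate over the variables $g_l$, $l\in I$, in turn. Each integration replaces the polynomial by its derivative in that variable and costs a factor 2. Since $D$ has degree $r$, the last derivative is the constant $a_I$. Therefore
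$$\mathbb E|D|^{-1/2}\le2^r|a_I|^{-1/2}\le(8r)^{r/2}\sigma^{-1/2}.$$
Markov's inequality completes the proof. ∎

**Lemma 5.2**

Let $B$ be symmetric with spectrum in $[1/K,1]$, let $C$ be any $m\times n$ matrix, and let $0<\delta<1/2$. For random $b$, with probability at least $1-2\delta$ there are numbers $\gamma_j$ such that
$$CB^{-1}b=\sum_{j<m}\gamma_j\,CB^jb,\qquad\sum_j|\gamma_j|\le(16mK)^m\delta^{-3}.$$

**Proof**

By homogeneity we may replace $b$ by a standard Gaussian vector $g$. Let $r$ be given by Lemma 3.1 for $B$ and $C$. We may assume $r\ge1$. Choose $r$ rows of $C$, forming a matrix $C'$, such that
$$D=\det[C'g,\ C'Bg,\ \dots,\ C'B^{r-1}g]$$
is not identically zero.

When $D\ne0$, Lemma 3.1 gives $CB^{-1}g=\sum_{j<r}\gamma_jCB^jg$. By Cramer's rule $\gamma_j=D_j/D$, where $D_j$ is obtained by replacing the column $C'B^jg$ by $C'B^{-1}g$.

Use an orthonormal basis of eigenvectors of $B$, with eigenvalues $\tau_l$. Then $D=\sum_Ia_I\prod_{l\in I}g_l$ has the form considered in Lemma 5.1. For each $I$ define
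$$\sum_{j<r}\pi_{I,j}\,t^j=\frac1t\Big(1-\prod_{l\in I}(1-t/\tau_l)\Big).$$
This polynomial equals $1/t$ at the points $\tau_l$, $l\in I$. So the Cauchy-Binet formula gives
$$D_j=\sum_I\pi_{I,j}\,a_I\prod_{l\in I}g_l,\qquad|\pi_{I,j}|\le\binom r{j+1}K^{j+1}.$$

The monomials are orthonormal. With $\sigma^2=\mathbb ED^2$ it follows that
$$\sum_j\mathbb E|D_j|\le\sum_j(\mathbb ED_j^2)^{1/2}\le(1+K)^r\sigma\le(2K)^r\sigma .$$
Thus $\sum_j|D_j|\le(2K)^r\sigma/\delta$, except with probability $\delta$. Divide by the lower bound on $|D|$ from Lemma 5.1, and use $r\le m$. ∎

The bound does not depend on $n$, on $C$, or on the gaps between the eigenvalues. We can now prove the upper bound.

**Theorem 5.1**

Let either

(i) $F=G(P,\eta)$, where $P$ has width $d\ge2$, and $m=d$, $\nu=n$; or

(ii) $F=G(d,\eta)$, and $m=d+1$, $\nu=n^{d+1}$.

Let $0<\delta<1$, and suppose that
$$\xi:=\Big(\frac\eta\varepsilon\Big(\frac{8\nu}\delta\Big)^3\Big)^{1/(m-1)}\le\frac1{200\,m}.$$
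Then for every $A\in F$ and random $b$, with probability at least $1-\delta$,
$$k(A,b)\le m\,\big\lceil14\sqrt{mM\xi}\,\big\rceil. \tag{5.1}$$
In particular, the bound is $m$ if $\xi\le1/(200\,mM)$.

**Proof**

We use a Chebyshev polynomial preconditioner; see [11]. Let $\ell=\lceil14\sqrt{mM\xi}\rceil$ and $h=R_\ell(1)=1/\cosh\ell\theta$. Define
$$\psi(t)=\frac{1-R_\ell(t)}{(1+h)\,t},\qquad B=A\psi(A),\qquad K=\frac{1+h}{1-h}=\coth^2\frac{\ell\theta}2 .$$
The polynomial $\psi$ has degree $\ell-1$, and the spectrum of $B$ lies in $[1/K,1]$. Since $\coth t\le1+1/t$ and $14\sqrt{m\xi}\le1$,
$$\sqrt K\le1+\frac{\sqrt M}\ell\le\frac1{7\sqrt{m\xi}} . \tag{5.2}$$

All zeros of $R_\ell$ exceed one, so $R_\ell$ is decreasing and convex on $[0,1]$. Hence $|R_\ell'(1)|\le1-h$. On $[1,M]$ we have $|R_\ell'|\le|R_\ell'(1)|$, because $|T_\ell'|$ is largest at the ends of $[-1,1]$. It follows that $1-R_\ell(t)\le(1-h)t$ on $[1,M]$. Therefore $\|\psi(A)\|\le1/K$.

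Put $z_j=\psi(A)B^jb$ for $j<m$. Then
$$\|z_j\|\le1/K,\qquad z_j\in\operatorname{span}(b,\dots,A^{m\ell-1}b),\qquad\alpha=\psi(A)B^{-1}b .$$

Fix a matrix $S_0$ within distance $\eta$ of $A$, with $S_0\in L(P)$ in case (i) and $S_0\in L_d$ in case (ii). We define a family of at most $\nu$ matrices $C$, each with at most $m$ rows. In case (i), take for each row of $P$ the rows of $I$ which it selects. In case (ii), take any one row of $S_0$ together with any $d$ rows of $I$. The family does not depend on $b$.

Apply Lemma 5.2 to each matrix $C\psi(A)$, with $\delta/(2\nu)$ in place of $\delta$. With probability at least $1-\delta$, every $C$ in the family satisfies
$$C\alpha=\sum_{j<m}\gamma_j(C)\,Cz_j,\qquad\sum_j|\gamma_j(C)|\le\Gamma:=(16mK)^m(2\nu/\delta)^3. \tag{5.3}$$
Fix such a $b$.

Let $\tilde A\in V_{m\ell}$. Write $\tilde A-A=S+E$, where $S$ is the difference between a sparse approximant of $\tilde A$ and $S_0$, and $\|E\|\le2\eta$. By (2.1), $Sz_j=-Ez_j$. Hence $\|Sz_j\|\le2\eta/K$.

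Each row of $S$ is a combination of the rows of some $C$ in the family. So (5.3) gives
$$|(S\alpha)_i|\le\Gamma\max_j|(Sz_j)_i|\qquad\text{for every }i .$$
Squaring and summing, we get $\|S\alpha\|\le2\eta\sqrt m\,\Gamma/K$.

Now use $\|\alpha\|\le1$, $\Gamma\ge K$, and $m^{3/2}<3^{m-1}$. We obtain
$$\|\tilde A\alpha-b\|\le\frac{4\eta\sqrt m\,\Gamma}K=\varepsilon\,m^{3/2}(16mK\xi)^{m-1}<\varepsilon\,(48mK\xi)^{m-1}.$$
By (5.2) this is less than $\varepsilon$. Thus $\alpha$ is an $\varepsilon$-approximation for every matrix in $V_{m\ell}$. ∎

**Remark 5.1**

The proof also shows that any $\tilde A\in V_{m\ell}$ satisfies $\|\tilde A^{-1}b-\alpha\|<\varepsilon$. The residual of $\tilde A^{-1}b$ is therefore less than $M\varepsilon$. In case (i), finding such an $\tilde A$ is a semidefinite feasibility problem. ∎

We turn to the lower bound. From now on,
$$d\ge2,\qquad n>d,\qquad M\ge2d^2 .$$
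Let $t_1,\dots,t_{n-d}$ be the zeros of the Chebyshev polynomial of degree $n-d$ for the interval $[1,M/2]$. Put
$$A_0=\operatorname{diag}(1^2,2^2,\dots,d^2,\ t_1,\dots,t_{n-d}).$$
The next lemma finds a direction which is orthogonal to a long Krylov sequence and lies almost entirely in the leading block.

**Lemma 5.3**

Let $|b_l|\ge\beta>0$ for all $l$, and let $0<\zeta\le1$. Suppose that $k\le d-1$, or that
$$k\le\min\Big\{n-d,\ \frac{\sqrt M}{40}\,(\zeta\beta^2)^{1/(2d-2)}\Big\}. \tag{5.4}$$
Then there is a vector $w=w^{(0)}+w^{(1)}$, where $w^{(0)}$ is a unit vector supported on the first $d$ coordinates and $w^{(1)}$ is supported on the others, such that
$$(w,A_0^jb)=0\quad(0\le j<k),\qquad\|w^{(1)}\|\le\frac\zeta{32},\qquad|(w,A_0^{-1}b)|\ge\frac\beta{4d^3}.$$
The vector $w$ can be chosen to depend continuously on $b$.

**Proof**

Let $w'$ be the vector (2.4) with $s=d$ and $\mu_l=l^2$. Put $w^{(0)}=w'/\|w'\|$. We have
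$$|w'_l|=\frac{2l^2}{|b_l|\,(d-l)!\,(d+l)!}.$$
The case $l=1$ and the inequality $(d-l)!\,(d+l)!\ge(d!)^2$ give
$$1\le(d!)^2\|w'\|\le2d^3/\beta .$$
By (2.5), $|(w^{(0)},A_0^{-1}b)|\ge\beta/(2d^3)$. If $k\le d-1$, take $w^{(1)}=0$.

Otherwise assume (5.4). Let $\deg p<k$, and let $\|p\|$ be the maximum of $|p|$ on $[1,M/2]$. V. A. Markov's inequality [16] bounds the $s$th derivative of a polynomial of degree at most $k$ on $[-1,1]$ by $T_k^{(s)}(1)\le k^{2s}/s!$ times its maximum. Our interval has length at least $M/4$. Hence
$$|(w^{(0)},p(A_0)b)|\le(d!)^2\,\big|p[1^2,\dots,d^2]\big|\le(d!)^2\frac{\|p^{(d-1)}\|}{(d-1)!}\le d^2\Big(\frac{8k^2}M\Big)^{d-1}\|p\| .$$

Expand $p$ in the Chebyshev polynomials of the interval, with coefficients $a_j$. Since $\deg p<n-d$, discrete orthogonality gives
$$\sum_ip(t_i)^2\ge\frac{n-d}2\sum_ja_j^2\ge\frac12\|p\|^2 . \tag{5.5}$$
So the part $z(p)$ of $p(A_0)b$ in the last $n-d$ coordinates has norm at least $\beta\|p\|/\sqrt2$.

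The linear functional $z(p)\mapsto-(w^{(0)},p(A_0)b)$ is therefore well defined. Let $w^{(1)}$ be its representing vector in the space of all $z(p)$. It depends continuously on $b$, and $w$ is orthogonal to every $p(A_0)b$. By (5.4) and the inequality $4\sqrt2\,d^5\le200^{d-1}$,
$$\|w^{(1)}\|\le\frac{\sqrt2\,d^2}\beta\cdot\frac{\zeta\beta^2}{200^{d-1}}\le\frac{\zeta\beta}{4d^3}.$$
Since $\|A_0^{-1}b\|\le1$, the two remaining claims follow. ∎

Recall that $P_0$ consists of the diagonal and the leading $d\times d$ block. Part (i) of the next theorem bounds the matrix index, in which the indistinguishable matrix may depend on $b$. Part (ii) shows that a similar bound holds even for algorithms which need only succeed on each fixed matrix for most $b$.

**Theorem 5.2**

Let $d\ge2$, $n>d$, $M\ge2d^2$ and $0<\eta\le1$. Let $F$ contain $G(P_0,\eta)$.

(i) Let $0<\delta<1$ and $\varepsilon\le\delta/(16d^3n^{3/2})$. For random $b$, with probability at least $1-\delta$, we have $k(A_0,b)\ge d$ and
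$$k(A_0,b)>\min\Big\{n-d,\ \frac{\sqrt M}{40}\Big(\frac{\eta\delta^2}{n^3}\Big)^{1/(2d-2)}\Big\}. \tag{5.6}$$

(ii) Let $\varepsilon\le1/(1600\,d^3n^{3/2})$ and
$$k+1\le\min\Big\{n-d,\ \frac{\sqrt M}{40}\Big(\frac\eta{10^5Mn^6}\Big)^{1/(2d-2)}\Big\}.$$
For every measurable, possibly randomized, algorithm using $N_k(A,b)$, there is a fixed $A\in F$ on which the algorithm, given a random $b$, finds an $\varepsilon$-approximation with probability less than $2/3$.

**Proof**

For $n\ge3$ a coordinate of $b$ has density at most $\sqrt{n/(2\pi)}$. Hence, with probability at least $1-\delta$,
$$|b_l|\ge\beta:=\delta n^{-3/2}\qquad\text{for all }l. \tag{5.7}$$

(i) Assume (5.7). Let $k$ be $d-1$ or the integer part of the right side of (5.6). Take $w$ from Lemma 5.3 with $\zeta=\eta$, and put $\tilde A=A_0+ww^T$.

Since $1\le\|w\|^2\le2$, the spectrum of $\tilde A$ lies in $[1,M/2+2]\subset[1,M]$. Its distance from $A_0+w^{(0)}w^{(0)T}\in L(P_0)$ is at most $3\|w^{(1)}\|\le\eta$. Thus $\tilde A\in F$, and $\tilde A\in V_k$ by (2.1).

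Suppose $x$ is an $\varepsilon$-approximation for both $A_0$ and $\tilde A$. Subtracting the residuals gives $|(w,x)|<2\varepsilon$. Also $\|x-A_0^{-1}b\|<\varepsilon$. Hence
$$|(w,A_0^{-1}b)|<4\varepsilon\le\beta/(4d^3),$$
which contradicts Lemma 5.3.

(ii) Take $\delta=1/100$ and $\zeta=\eta/(10Mn^3)$. For an orthogonal matrix $U$, let $\rho(U)$ be its distance from the group $O(d)\oplus I$. Draw $U$, independently of $b$, with density proportional to $e^{-\rho(U)/\zeta}$ with respect to Haar measure. Put $A=UA_0U^T$.

We first show that $A\in F$ with probability at least $0.99$. By comparison of volumes, the orthogonal matrices within distance $(i+1)\zeta$ of $I$ contain a $\zeta$-net with at most $(2i+3)^{n^2}$ points. So the set $\{\rho\le(i+1)\zeta\}$ is covered by that many left translates of $\{\rho\le\zeta\}$. It follows that
$$\Pr\{\rho(U)>10n^3\zeta\}\le\sum_{i\ge10n^3}e^{1-i}(2i+3)^{n^2}\le\sum_{i\ge10n^3}e^{1-i/2}<0.01 .$$
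If $\rho(U)\le10n^3\zeta=\eta/M$, then $A$ is within $2\rho(U)\|A_0\|\le\eta$ of $L(P_0)$. This proves the claim.

Put $b'=U^Tb$. This vector is uniform on the sphere and independent of $U$. Let $\Omega$ be the event that $b'$ satisfies (5.7). On $\Omega$ take $w$ from Lemma 5.3, applied to $b'$ and $k+1$. Let $H$ and $H_0$ be the reflections in the hyperplanes orthogonal to $w$ and $w^{(0)}$.

The map
$$(U,b')\mapsto(UH,b') \tag{5.8}$$
is an involution of $\Omega$ which preserves the product of Haar measure and the uniform measure. We have $H_0\in O(d)\oplus I$ and $\|H-H_0\|\le2\|w^{(1)}\|\le\zeta/16$. Hence $|\rho(UH)-\rho(U)|\le\zeta/16$, and (5.8) changes our density by a factor of at most $e^{1/16}$.

Since $HA_0^jb'=A_0^jb'$ for $0\le j\le k$, the map (5.8) changes neither $b=Ub'$ nor $N_k(A,b)$. It moves the solution $UA_0^{-1}b'$ by
$$\frac{2\,|(w,A_0^{-1}b')|}{\|w\|}\ge\frac\beta{4d^3}\ge4\varepsilon .$$
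An $\varepsilon$-approximation is within $\varepsilon$ of the solution. So, with its random choices fixed, the algorithm cannot succeed both at a point of $\Omega$ and at its image.

Its probability of success is therefore at most $0.01+(1+e^{-1/16})^{-1}<0.53$. The same holds after averaging over its random choices. Conditional on $A\in F$, the probability is less than $0.53/0.99<2/3$. Hence it is less than $2/3$ for some fixed $A\in F$. ∎

**Example 5.1 BLOCK DIAGONAL PATTERNS**

Let $P$ be block diagonal with blocks of order at most $d$, the first having order $d$, and let $F=G(P,\eta)$. Suppose that $n\ge d+\sqrt M$ and that the hypotheses of Theorems 5.1(i) and 5.2(i) hold. Then both the upper and the lower bound are within a factor
$$O(d^{3/2})\,\big(n/(\varepsilon\delta)\big)^{3/(d-1)}$$
of $d+\sqrt M\,\eta^{1/(2d-2)}$. Up to this factor, every $2d-2$ further bits of accuracy in the zeros halve the number of multiplications, until it reaches $d$.

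To be concrete, let $M\to\infty$ with
$$n=\lceil M\rceil,\quad d=\lceil\ln M\rceil,\quad\varepsilon=n^{-2},\quad\delta=0.01,\quad\eta=M^{-a(d-1)},$$
where $0<a\le1$ is fixed. The number of multiplications needed for the hardest matrix and random $b$ is then
$$M^{(1-a)/2},$$
up to a factor $O(\ln^{3/2}M)$. This holds in both senses of Theorem 5.2.

In contrast, by (5.5) and (5.7), a residual polynomial $r$ of degree less than $n-d$ can succeed on $A_0$ only if $\|r\|<\sqrt2\,\varepsilon/\beta=O(n^{-1/2})$. By the extremal property of Chebyshev polynomials, the mr algorithm therefore needs of order $\sqrt M\ln M$ multiplications with probability at least $0.99$, for every value of $a$. ∎

## 6. OPEN PROBLEMS

The upper bound of Section 5 depends on the longest row of the pattern. The lower bound depends on its largest full principal block. These agree for block diagonal patterns. For a band of half-width $p$ they give the exponents $1/(4p)$ and $1/(2p)$ for $\eta$. We do not know the correct exponent for a band, or which parameter of a general pattern determines it.

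For unknown patterns, Theorem 5.1 takes a union over all supports, and the resulting bound exceeds the lower bound by a fixed power of $n$. Is this loss real? For known block patterns, can the factor $d^{3/2}$ be removed?

The two sides of (4.1) differ by $O(\sqrt M\ln (2q))$. It would be interesting to know whether, for some fixed band and every $b$, the optimal class index is within an additive constant of $q(\varepsilon)$ for large $n$.

Finally, there is the question of combinatory complexity. For a known pattern, Remark 3.1 uses a number of operations linear in $n$. For an unknown pattern it examines about $n^{d+1}$ supports. Is there an algorithm which, for every nonsingular $A\in L_d$ and almost every $b$, finds $\alpha$ from a number of Krylov vectors polynomial in $d$ and $\ln n$, using a number of arithmetic operations polynomial in $n$ and $d$?
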